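\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\par\medskip}
\def\conp{{\rm coNP}}
\def\nppoly{{\rm NP/poly}}
\def\strips{{\sf STRIPS}}
\def\loc#1{{\sf #1}}

\title{On the Size of Libraries for\\ Sound Case-Based Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liberatore proved that a library of polynomial size does not make
propositional \strips\ planning polynomial, unless the polynomial
hierarchy collapses. We determine the exponential rate at which a
library must grow for polynomial-time planners that have random access
to it and are sound, that is, never wrong whichever valid cases they
are given. Assume $\conp\not\subseteq\nppoly$, which holds unless the
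hierarchy collapses. Then every such planner has, for infinitely many
$n$, a domain with $n$ conditions and at most $n^3$ operators on which
a library of plans must contain $4^{n-o(n)}$ plans for all solvable
instances to be recognized. If unsolvable instances may also be stored,
and all instances are to be decided, $6^{n-o(n)}$ cases are needed on
some such domain. Both bases are optimal; $6^n$ is the number of all
instances. On domains of diameter at most $n^3$, the second bound is
equivalent to the assumption.
\end{abstract}

\section{Introduction}

A case-based planner keeps the problems it has solved and consults them
when a new problem arrives \cite{hammond,spalazzi}. The method rests on
the expectation that one stored case helps with many new problems, so
that a library much smaller than the set of all problems is enough. In
this paper we study how small it can be in the worst case.

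Liberatore \cite{liberatore} formalized a library as a {\em hint}:
something that may speed up the computation of the answer, but on which
the answer does not depend. His main negative result
\cite[Theorems 4 and 5]{liberatore} is that plan existence does not
become polynomial when a data structure or a library of polynomial size
is available for the domain, unless the polynomial hierarchy collapses.
This leaves a wide gap. A domain with $n$ conditions has $2^n$ initial
states and $3^n$ goals, hence $6^n$ instances, and storing all of them
is certainly enough. Since a planner retrieves only a few cases for each
problem, it could run in polynomial time on a library of $n^{\log n}$,
or $2^{n/2}$, or $2^n$ cases. Liberatore's theorem does not exclude
any of these sizes.

We close this gap, up to lower-order terms in the exponent, for sound
planners. The problem we consider is the following.

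\begin{description}
\item[{\sc Instance:}] a domain, an initial state and a goal;
\item[{\sc Hint:}] a library of cases over the same domain, with an
index, both of any size and accessed at random;
\item[{\sc Question:}] does the instance have a plan?
\end{description}

The planner may trust that the stored cases are valid, and may reason
from them in any way that takes polynomial time. The index is an
arbitrary string. It can point to the best cases for each instance, or
hold traces and proofs, and we do not charge for it. The planner must be
{\em sound}: a poor choice of cases or a poor index may make it give up,
but may not make it give a wrong answer. This is true of any planner
that adapts whatever it retrieves by correct steps. Some requirement of
this kind is unavoidable, since a trusted index could list all the
answers.

We prove two lower bounds, both assuming $\conp\not\subseteq\nppoly$.
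Each holds for every sound polynomial-time planner and infinitely many
$n$, on a domain that depends on the planner and has $n$ conditions and
at most $n^3$ operators.

The first is about libraries of plans, the kind considered by
Liberatore. There are $4^{n-O(\sqrt n\log n)}$ solvable instances such
that a library of $s$ plans lets the planner recognize at most
$s\cdot n^{O(1)}$ of them (Theorem~\ref{plans}). Conversely, $4^n$ plans
always suffice for the solvable instances.

The second is about libraries that may also record which instances have
no plan. For every $\varepsilon>0$, there are
$6^{n-n^{1/2+\varepsilon}}$ unsolvable instances such that a library of
$s$ cases lets the planner decide at most $s$ of them
(Theorem~\ref{failures}). On these instances, no method of reuse does
better than looking up the very instance to be solved. This bound holds
on domains of diameter at most $n^3$, and for such domains we show that
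its assumption is also necessary (Theorem~\ref{converse}).

Both bounds exceed the number $2^n$ of states, although the assumption
only asserts superpolynomial hardness. The proofs place in the domain a
small number of unsatisfiable formulas, which control a much larger
number of {\em keys}. No key works, but the formulas can be chosen so
that a sound planner has to allow for any one key working. It is then
enough to find a key that would change the answer to the new instance
and leave all retrieved cases valid. This last step is combinatorial.

\section{Preliminaries}

We use propositional \strips\ \cite{bylander}. A {\em domain} consists
of a set of conditions and a set of operators. A {\em state} is a truth
assignment to the conditions. The precondition and the effect of an
operator are consistent sets of literals. The operator is executable in
the states that satisfy its precondition; it makes the literals of its
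effect true and changes nothing else. An {\em instance} consists of a
domain, an initial state and a {\em goal}, which is a consistent set of
literals. A {\em plan} is a sequence of operators that is executable
from the initial state and ends in a state satisfying the goal. An
instance is {\em solvable} if it has a plan. The {\em diameter} of a
domain is the least $d$ such that, whenever one state is reachable from
another, it is reachable in at most $d$ steps. The number of conditions
is always denoted by $n$.

A {\em case} is either a {\em success}, which is an instance together
with a plan for it, or a {\em failure}, which is an instance that has no
plan. A {\em library} $L$ over a domain is a finite list of cases with
that domain, in any order and possibly with repetitions. Its size $|L|$
is the number of cases; the plans may have any length. A {\em plan
library} contains only successes. An {\em index} is any string of bits.

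\begin{definition}
A {\em planner} is a deterministic algorithm that takes an instance $D$
and runs in time polynomial in the length of $D$. It may use advice of
polynomial size that depends only on this length. Writing positions in
binary, it can ask for:
\begin{enumerate}
\item the instance of the $j$-th case of a library, and whether this
case is a success or a failure;
\item the $i$-th operator of the plan of the $j$-th case;
\item the $i$-th bit of an index.
\end{enumerate}
The reply is ``none'' if the position is past the end. The output is
``yes'', ``no'' or ``unknown''.

A planner is {\em sound} if, for every instance, every library over its
domain and every index, an output ``yes'' or ``no'' correctly says
whether the instance is solvable. It {\em solves $D$ with $L$} if it
outputs ``yes'' or ``no'' for some index.
\end{definition}

We assume that a query of the second kind is only made after a query of
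the first kind has shown that the case is a success. Since the index may
be chosen for the instance, the definition includes nondeterministic
planners. It also includes planners that are sound only for plan
libraries: let them output ``unknown'' on reading a failure. A complete
planner that is only sometimes fast is included by stopping it after
polynomially many steps.

The class \nppoly\ consists of the problems that have nondeterministic
circuits of polynomial size. If $\conp\subseteq\nppoly$, the polynomial
hierarchy collapses to its third level \cite{yap}. We use Hoeffding's
inequality \cite{hoeffding}: the average of $s$ independent variables
with values in $\{0,1\}$ exceeds its expectation by $\delta$ or more
with probability at most $e^{-2s\delta^2}$, and the same bound holds for
deviations below it. Logarithms are in base two.

\section{Results}

We begin with the upper bounds, which need no adaptation to speak of.

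\begin{theorem}\label{upper}
There is a sound planner that, on every domain, solves all solvable
instances with a plan library of at most $4^n$ cases, and all instances
with a library of $6^n$ cases.
\end{theorem}

\proof The planner reads a position from the index and retrieves that
case. It outputs ``yes'' if the case is a success with the same initial
state as the input and with a goal that contains the goal of the input.
It outputs ``no'' if the case is the input itself and is a failure.
Otherwise it outputs ``unknown''. The first library has one plan for
each pair of states such that the second is reachable from the first,
with the complete description of the second state as its goal. The other
library has one case for each instance.~\qed

The lower bounds use the fact that a run sees very little of the
library. A {\em record} for an instance $D$ is a list of queries,
replies and an output that satisfies three conditions. The planner,
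given $D$ and these replies, makes these queries and gives this output.
Equal queries have equal replies. Finally, in the library, in the index
and in each plan, the positions with reply ``none'' come after all
positions with another reply. A record has polynomial size, and can be
checked in polynomial time given the advice of the planner.

The definition does not require the replies to be true. A failure
mentioned in a record is {\em genuine} if its instance has no plan. A
success is {\em genuine} if its instance has a plan that agrees with all
replies about that case.

\begin{lemma}\label{record}
If the planner is sound and all cases mentioned in a record are genuine,
an output ``yes'' or ``no'' in the record is correct.
\end{lemma}

\proof Put the mentioned cases at their positions, each success with a
plan that agrees with the replies. Fill the other positions before the
last of them with a case that has an empty goal and an empty plan.
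Complete the index up to its last bit read in an arbitrary way. The
record is the run of the planner on this library and index.~\qed

We now introduce keys. Every string of $\ell$ bits is read as a CNF
formula with at most $\ell$ occurrences of literals, over $\ell$
variables. The encoding allows padding, and malformed strings stand for
the formula ``true''. An {\em array} $F$ consists of $2k$ such formulas
$F_{i,\beta}$, where $1\le i\le k$ and $\beta\in\{0,1\}$. A {\em key} is
a string $\sigma\in\{0,1\}^k$. A {\em witness} for $\sigma$ is a tuple
$y=(y^1,\ldots,y^k)$ of assignments such that $y^i$ satisfies
$F_{i,\sigma_i}$ for every $i$.

The array is {\em closed} if all its formulas are unsatisfiable. It
{\em isolates} $\sigma$ if every $F_{i,\sigma_i}$ is satisfiable and
every $F_{i,1-\sigma_i}$ is unsatisfiable. In the first case no key has
a witness, and in the second $\sigma$ is the only key that has one.

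The next lemma is the only step of the lower bounds that uses the
complexity assumption. It gives closed arrays for which not even one key
can be certified not to be isolated. The proof adapts the advice
constructions for membership comparable sets \cite{abg,ogihara} and for
selective sets \cite{ko83,hemaspaandra}.

\begin{lemma}\label{independent}
Assume $\conp\not\subseteq\nppoly$, and let $k=k(\ell)\ge1$ be
polynomially bounded. Let $R(F,\sigma)$ be a relation that has
nondeterministic circuits of size polynomial in $\ell$ and is false
whenever $F$ isolates $\sigma$. Then, for infinitely many $\ell$, there
is a closed array $F$ such that $R(F,\sigma)$ is false for every key
$\sigma$.
\end{lemma}

\proof Suppose that, for all large $\ell$, every closed $F$ has a key
$\sigma$ with $R(F,\sigma)$. We build a nondeterministic circuit of
polynomial size for the set $U$ of unsatisfiable formulas of length
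$\ell$. This gives $\conp\subseteq\nppoly$.

Call a pair $(u,v)$ of formulas {\em split} if $u\notin U$ and $v\in U$,
and {\em closed} if $u,v\in U$. An {\em orientation} of a sequence of
pairs is obtained by reversing some of its pairs. A predicate on
sequences of $j$ pairs is {\em good} if it is false on every sequence of
split pairs, and true on some orientation of every sequence of closed
pairs. No predicate on the empty sequence is good.

Let $Q_k((u_1,v_1),\ldots,(u_k,v_k))$ hold if, for some $\sigma$, the
array given by $F_{i,\sigma_i}=u_i$ and $F_{i,1-\sigma_i}=v_i$ satisfies
$R(F,\sigma)$. By our hypotheses on $R$, the predicate $Q_k$ is good.

Given a good $Q_j$ with $j\ge1$, we try to define a good $Q_{j-1}$. Let
$W$ be the set of all sequences of $j-1$ closed pairs. A pair $p$
{\em covers} $w\in W$ if $Q_j(w',p)$ holds for some orientation $w'$ of
$w$. As long as $W$ is nonempty and some split pair covers at least a
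quarter of $W$, add that pair to a list $H_j$ and remove from $W$ the
sequences it covers. Initially $|W|\le2^{2k\ell}$, so the list has
length $O(k\ell)$. If $W$ becomes empty, let $Q_{j-1}(w)$ hold when
$Q_j(w,p)$ holds for some $p\in H_j$. This predicate is good, because
the pairs of $H_j$ are split and every sequence of closed pairs was
covered by one of them.

Since $Q_0$ cannot be good, for some $j\ge1$ the process stops with $W$
nonempty. The predicate $Q_j$ is evaluated by guessing one pair from
each of $H_{j+1},\ldots,H_k$ and evaluating $Q_k$ once. Therefore,
covering has nondeterministic circuits of polynomial size. Every split
pair covers less than a quarter of $W$. If $u,v\in U$, every element of
$W$ is covered by $(u,v)$ or by $(v,u)$, because $Q_j$ is good. Hence
one of these two pairs covers at least half of $W$.

Draw $s=64(\ell+1)$ elements of $W$ uniformly and independently. For a
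given pair, the covered fractions of the sample and of $W$ differ by
$1/8$ or more with probability at most $2e^{-2(\ell+1)}$. There are
$4^\ell$ pairs, so we can fix a sample for which this happens to none of
them. Say that $v$ {\em vouches for} $u$ if $(u,v)$ covers at least
$3s/8$ members of the sample. This relation has nondeterministic
circuits of polynomial size. An element of $U$ vouches only for elements
of $U$. Of any two elements of $U$, equal or not, one vouches for the
other.

By averaging, every nonempty subset of $U$ has an element that vouches
for at least half of that subset. Choosing such elements repeatedly, we
obtain at most $\ell+1$ elements of $U$ that together vouch for all of
$U$. The circuit accepts a formula if one of them vouches for it.~\qed

Keys will be much shorter than states, and will refer to states by
fingerprints. Given $m$, let $N$ be the power of two with
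$8m\le N<16m$. Fix vectors $a_1,\ldots,a_N\in\{0,1\}^m$ such that every
nonzero $x\in\{0,1\}^m$ has odd inner product with at least $N/4$ of
them. Random vectors fail to have this property with probability at most
$2^me^{-N/8}<1$. A {\em check} is a pair $(h,\beta)$, written with
$\log 2N$ bits, and $x$ {\em passes} it if $a_h\cdot x=\beta$ modulo
two. Choosing $h$ uniformly gives a random check passed by $x$. A given
$x'\ne x$ passes $r$ independent checks of this kind with probability at
most $(3/4)^r$.

In the two constructions below, a sound planner is fixed, $m$ is a
polynomial in $\ell$, and $\ell$ is large. The domains have $n\le2m$
conditions and at most $n^3$ operators, so the instances have length at
most $m^5$. We let $t=m^{O(1)}$ bound the number of queries of the
planner on inputs up to this length. The vectors $a_h$, and the advice
of the planner for all these lengths, are built into the circuits for
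the relations $R$ that we define.

\medskip

The first construction is for plan libraries. It produces almost $4^n$
instances, each of which forces its plans along one route, and no two
routes have more than one point in common. The routes are straight
lines, enforced by convexity as in the constructions of Behrend
\cite{behrend} and Hesse \cite{hesse}. At each point of its route, a
plan has to verify by exhaustive search that no key for that point has a
witness.

Let $b=\ell^2$, $m=b^2$ and $r=\lceil\log^2m\rceil$. Let $\kappa$ be the
least integer such that $J=2^\kappa-1$ is larger than $t$. Thus
$J=m^{O(1)}$ and $\kappa=O(\log m)$. A key consists of a number of
$\kappa$ bits and $r$ checks, so $k=O(\log^3m)$. It {\em matches} a pair
$(c,x)$ if its number is $c$ and $x$ passes all its checks.

The domain $\Delta(F)$ executes the following program. The register $X$
consists of $b$ nonnegative integers $X_1,\ldots,X_b$ of $b$ bits each.
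The registers $V$, $E$, $C$ and $f$ have $b$, $3b$, $\kappa$ and $1$
bits. The register $Y=(\sigma,y)$ has $k+k\ell$ bits, and is also read
as an integer.

\begin{tabbing}
\qquad\=\loc{round}:\quad\=\qquad\=\kill
\>\loc{round}:\>require $C>0$\\
\>\>for $i=1,\ldots,b$ (written out $b$ times):\\
\>\>\>$V:={}$any value\\
\>\>\>require $V^2\le E$ and $X_i+V<2^b$\\
\>\>\>$X_i:=X_i+V$;\ \ $E:=E-V^2$\\
\>\>$Y:=0$;\ \ $f:=1$\\
\>\loc{scan}:\>require not ($\sigma$ matches $(C,X)$ and $y$ is a
witness for $\sigma$)\\
\>\>$Y:=(Y+1)\bmod 2^{k+k\ell}$;\ \ $f:=1$ if $Y\ne0$, and $0$ otherwise\\
\>\>if $f$ go to \loc{scan}\\
\>\>$C:=C-1$;\ \ go to \loc{round}
\end{tabbing}

We expand the program into instructions on single bits. An instruction
assigns to a bit a function of at most three bits, or assigns it an
arbitrary value, or requires it to be true, or is one of the two jumps.
Each assignment or requirement above becomes a sequence of instructions
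without jumps. It uses $O(b)$ scratch bits, which it clears at its
beginning and at its end. Schoolbook arithmetic takes $O(b^2)$
instructions for each $i$. The requirement at \loc{scan} takes
$O(rm^2+k\ell)$ instructions: for each check it goes through all values
of $h$, and it evaluates all formulas of $F$. The three lines starting
at \loc{scan} are called the {\em loop}. Their instructions are
deterministic, and write only $Y$, $f$ and scratch bits.

The conditions of $\Delta(F)$ are the bits of the registers, the scratch
bits and a binary program counter. Each instruction is represented by a
constant number of operators, which test the program counter and the
bits read, and set the program counter and the bit written. One step of
the program is one operator, and no operator is executable at a failed
requirement or at an unused value of the program counter. We have
$n=m+O(b)$, and there are $O(m^2\log^2m)\le n^3$ operators.

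Take integer vectors $x\in[0,2^{b-1})^b$ and
$v\in[0,2^{b-1-\kappa})^b$. The {\em target} $D_{x,v}$ is the following
instance. Its initial state is at \loc{round} with $C=J$, $X=x$,
$E=J\|v\|^2$ and all other bits zero, where $\|\cdot\|$ is the Euclidean
norm. Its goal is to be at \loc{round} with $C=0$ and $X=x+Jv$. These
values fit in the registers. The {\em stations} of $D_{x,v}$ are the $J$
pairs $(J+1-j,\,x+jv)$ for $1\le j\le J$. Two stations of a target
determine $v$ and $x$, and so determine the target.

\begin{lemma}\label{straight}
If $F$ is closed, every target is solvable. If $F$ isolates a key that
matches a station of a target, that target is unsolvable.
\end{lemma}

\proof If $F$ is closed, the requirement at \loc{scan} always holds, and
adding $v$ to $X$ in each of $J$ rounds gives a plan for $D_{x,v}$.

For any $F$, a plan for $D_{x,v}$ performs exactly $J$ rounds. Let $v^j$
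be the vector added to $X$ in round $j$. The goal gives
$\sum_jv^j=Jv$, and the requirements on $E$ give
$\sum_j\|v^j\|^2\le J\|v\|^2$. Hence
\[
\sum_{j=1}^J\|v^j-v\|^2=\sum_{j=1}^J\|v^j\|^2-J\|v\|^2\le0,
\]
and every $v^j$ equals $v$. The plan therefore runs the loop, through
all values of $Y$, with $(C,X)$ equal to each station. This is
impossible if a key that has a witness matches one of them.~\qed

A stored plan need not be a plan for a target, and may start from any
state, even in the middle of a line of the program. The values of
$(C,X)$ that it takes while in the loop are called its {\em stations}.
The pair $(C,X)$ is constant during each stay in the loop. There is at
most one stay before the plan first reaches \loc{round}. From then on
the program runs as written, and performs at most $J$ rounds. Every plan
therefore has at most $J+1$ stays and at most $J+1$ stations. It may be
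too long to be checked step by step, but it has a short summary.

\begin{lemma}\label{summary}
There is a test, running in time polynomial in $\ell$, that takes $F$, a
key $\tau$, the replies about one success in a record, and a string of
polynomial length called a summary. It has the following properties.
\begin{enumerate}
\item If $F$ isolates $\tau$ and the test accepts, the success is
genuine.
\item If the replies agree with a plan for the instance of the success,
and $\tau$ matches no station of this plan, the test accepts some
summary.
\end{enumerate}
\end{lemma}

\proof A {\em pass} is an execution of the loop from \loc{scan} back to
\loc{scan}. All passes have the same number of steps. A pass ends in a
{\em clean} state, that is, at \loc{scan} with $f=1$ and all scratch
bits zero. A {\em batch} is a sequence of consecutive passes from a
clean state. The state at the beginning of each pass of a batch differs
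from the first such state only in $Y$, which is increased by one in each
pass.

A summary is a list of single operators and of batches, each batch given
by its number $p$ of passes. The test starts from the initial state of
the case and goes through the list. It executes each single operator.
For each batch, it verifies that the state is clean, that
$Y+p<2^{k+k\ell}$ and that $\tau$ does not match $(C,X)$, and then adds
$p$ to $Y$. At the end it verifies the goal. It also verifies the
replies. The length of the described sequence is known, and the operator
at a position inside a batch is found by simulating the single pass that
contains it. The test rejects if any verification or simulation fails.

Suppose $F$ isolates $\tau$. In an accepted batch, a key that matches
$(C,X)$ is different from $\tau$, and so has no witness. All passes of
the batch are then executable, and an accepted summary describes a plan.
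This proves the first property.

For the second, consider a stay of the given plan in the loop. Apart
from an initial incomplete pass, the first complete pass, and the steps
after the last complete pass, it consists of one batch. The plan has at
most $J+1$ stays, and at most $J+1$ times the length of the program in
steps outside the loop. It therefore has a summary of polynomial length,
and the test accepts this summary.~\qed

We can now prove that the first bound of Theorem~\ref{upper} has the
right base.

\begin{theorem}\label{plans}
Assume $\conp\not\subseteq\nppoly$. For every sound planner there is a
constant $c$ such that the following holds for infinitely many $n$.
There are a domain with $n$ conditions and at most $n^3$ operators, and
a set $T$ of at least $4^{n-c\sqrt n\log n}$ solvable instances over it,
such that with any plan library $L$ the planner solves at most $n^c|L|$
instances of $T$.
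\end{theorem}

\proof Let $R(F,\tau)$ hold if there are a target $D$ over $\Delta(F)$
and a record for $D$ such that:
\begin{itemize}
\item $\tau$ matches a station of $D$;
\item the output of the record is ``yes'';
\item every case mentioned is a success, and has a summary accepted by
the test of Lemma~\ref{summary} for $F$ and $\tau$.
\end{itemize}
This relation has nondeterministic circuits of polynomial size. Suppose
it holds and $F$ isolates $\tau$. All cases in the record are genuine by
Lemma~\ref{summary}, so $D$ is solvable by Lemma~\ref{record}. This
contradicts Lemma~\ref{straight}. Hence Lemma~\ref{independent} applies.
For infinitely many $\ell$ it gives a closed $F$ such that $R(F,\tau)$
is false for every $\tau$.

Take the domain $\Delta(F)$, and let $T$ be the set of its targets. They
are solvable, and their number is
$2^{2m-b(\kappa+2)}=4^{n-O(\sqrt n\log n)}$. Say that a plan
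{\em touches} a target if they have two stations in common. A plan
touches at most $\binom{J+1}{2}=n^{O(1)}$ targets. It remains to show
that the planner solves no target that is untouched by the plans of $L$.

Suppose it solves such a target $D$, and take the record of a run that
does so. Its output is ``yes''. It mentions at most $t$ plans, each
having at most one station of $D$. Since $J>t$, some station $(c_0,u)$
of $D$ belongs to none of these plans. Form a key $\tau$ from the number
$c_0$ and $r$ independent random checks passed by $u$. It matches
$(c_0,u)$, and matches any other given pair with probability at most
$(3/4)^r$. The plans mentioned have at most $t(J+1)=m^{O(1)}$ stations
in all, while $(3/4)^r=m^{-\omega(1)}$. Thus some choice of $\tau$
matches none of their stations. By Lemma~\ref{summary}, each of them has
an accepted summary. So $R(F,\tau)$ holds, a contradiction.~\qed

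The plans in this domain have superpolynomial length. This cannot be
avoided, since a short plan could be read from the index and checked
without any case. The theorem does not charge the planner for writing a
plan, but only for deciding that one exists.

\medskip

We now allow failures in the library. They raise a new difficulty,
because a failure with a small goal says a great deal. For example,
a single failure could state that some point of a program is
unreachable, and thereby settle all instances whose plans must go
through that point. The second construction makes such goals reachable
in ways that are of no use for the instances we are interested in.

Fix $\varepsilon>0$ and an integer $d>\max\{2,1/\varepsilon\}$. Let now
$m=3\ell^d$ and $r=\lceil\sqrt m\log m\rceil$. A {\em pattern} is a
consistent set of literals over the $m$ bits of a register $X$. It is
{\em guarded} if it has at least $m/3$ positive and at least $m/3$
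negative literals, and {\em balanced} if it has exactly $m/3$ of each.
Balanced patterns are the standard example of a large family of prime
implicants \cite{chandra}.

A key now consists of $r$ checks and $r$ literals
$\lambda_1,\ldots,\lambda_r$ over $X$. Each literal is written in a
field of $\log 2N$ bits, by a fixed map of the values of the field onto
the $2m$ literals. Thus $k=O(\sqrt m\log^2m)$. Let $B_\sigma$ be the set
of strings obtained from an arbitrary string of $m$ bits by making the
literals of $\sigma$ true, one after the other. The key $\sigma$
{\em links} a string $x$ to a pattern $g$ if $x$ passes all its checks
and some string of $B_\sigma$ satisfies $g$. This can be tested in
polynomial time, since $B_\sigma$ is a subcube.

We first describe a machine with the register $X$, a register
$Y=(\sigma,y)$ and a location written in binary. It has the following
moves.

\begin{enumerate}
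\item At the locations \loc{start} and \loc{end}, it can set any one bit
of $Y$ to any value, without changing location.

\item The {\em main branch} begins with a move from \loc{start} to the
root of a deterministic acyclic branching program, whose nodes are
locations. This program only reads bits. It accepts if and only if $X$
passes all checks of $\sigma$ and $y$ is a witness for $\sigma$. Its
accepting node is $\loc{put}_0$, where any one bit of $X$ can be set to
any value without changing location. For $1\le j\le r$, the moves from
$\loc{put}_{j-1}$ to $\loc{put}_j$ read the field of $\lambda_j$ and
make $\lambda_j$ true. A last move leads from $\loc{put}_r$ to
\loc{end}.

\item For each $\beta\in\{0,1\}$ there is a {\em side branch}. A move
from \loc{start} to $\loc{side}_{\beta,1}$ sets all bits of $X$ to
$1-\beta$. For $1\le j<m/3$, the moves from $\loc{side}_{\beta,j}$ to
$\loc{side}_{\beta,j+1}$ set at most one bit of $X$, freely chosen, to
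$\beta$. A last move leads from $\loc{side}_{\beta,m/3}$ to \loc{end}.
\end{enumerate}

The rejecting node and the unused locations have no moves. The branching
program handles each check by reading its field and then computing a
parity of bits of $X$. It handles each $i\le k$ by reading $\sigma_i$
and evaluating $F_{i,\sigma_i}$ clause by clause. It has
$O(rm^2+k\ell)$ nodes.

The domain $\Gamma(F)$ has one condition for each bit of $X$, and a
{\em pair} of conditions for each bit of $Y$ and of the location. A pair
is {\em intact} if its conditions have different values; the two intact
values represent $0$ and $1$. Otherwise it is {\em broken}. A state is
intact if all its pairs are. Each move is represented by operators whose
preconditions specify an intact value for every pair that the move reads
or writes. A move that sets a bit of $Y$ thus gives two operators, one
for each old value. We add three more kinds of operators:
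\begin{itemize}
\item a null operator, with empty precondition and empty effect;
\item for each pair and each broken value, an operator with empty
precondition that gives the pair this value;
\item for each pair and each broken value, operators that have this
value as a precondition and either set one bit of $X$, or require
another pair to have an intact value and give it the other intact value.
\end{itemize}
We have $n=m+O(\ell\sqrt m\log^2m)$, and there are
$O(m^{5/2}\log m)\le n^3$ operators.

An instance is {\em regular} if its initial state is intact and its goal
fixes every pair to an intact value. It is {\em critical} if, in
addition, its initial location is \loc{start} and its goal location is
\loc{end}. The {\em ends} of an instance are the pair $(x,g)$, where $x$
is the initial value of $X$ and $g$ is the part of the goal that is
about $X$.

\begin{lemma}\label{structure}
For every array $F$, the domain $\Gamma(F)$ has the following
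properties.
\begin{enumerate}
\item A critical instance with ends $(x,g)$ is solvable if and only if
$g$ is not guarded, or some key that has a witness links $x$ to $g$.
\item Solvability of the instances that are not critical can be decided
in polynomial time, given $F$ and the vectors $a_h$.
\item The diameter is at most $n^3$.
\end{enumerate}
\end{lemma}

\proof No operator makes a broken pair intact. From a state with some
broken pairs, the reachable states are therefore exactly those in which
these pairs are still broken, and each is reached in at most $n$ steps.
From an intact state, every state that is not intact is reached in at
most $n$ steps, by breaking a pair first. The intact states reachable
from an intact state are those that the machine can reach.

For the first property, note that $Y$ can be changed freely at
\loc{start} and at \loc{end}. The main branch yields exactly the strings
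of $B_\sigma$, for the keys $\sigma$ that have a witness and whose
checks $x$ passes. The side branches yield exactly the strings with
fewer than $m/3$ ones or fewer than $m/3$ zeros. Such a string satisfies
$g$ for some choice if and only if $g$ is not guarded.

For the second property, consider first an instance that is not regular.
If its initial state is intact, its goal is satisfied by a state with a
broken pair, so it is solvable. Otherwise, it is solvable if and only if
its goal fixes none of the initially broken pairs to an intact value.

Next, take a regular instance whose initial location is not \loc{start}.
The register $Y$ keeps its known initial value until \loc{end}, where it
can take any value. The sequence of locations that can be visited is
determined by the initial state. If the initial location is on a side
branch, the possible values of $X$ at each of these locations are
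obtained from $x$ by setting at most a known number of bits to $\beta$.
If it is not, they form a subcube that is computed by following the
moves. In both cases we can test whether one of them satisfies $g$.

Finally, take a regular instance that begins at \loc{start} and is not
critical. If its goal location is \loc{start}, it is solvable if and
only if $x$ satisfies $g$. Otherwise, a plan must leave \loc{start} with
the value of $Y$ specified by the goal, since it never reaches
\loc{end}. We try the three moves that leave \loc{start} with this
value, and apply the previous case.

For the third property, the machine never returns to a location it has
left. A shortest sequence of moves sets each bit at most once at each of
\loc{start}, $\loc{put}_0$ and \loc{end}. Its length is at most $3n$
plus the number of locations, which is less than $n^3$.~\qed

A critical failure has a guarded pattern, and so cannot be much more
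general than an instance with a balanced pattern. The following lemma
shows that it is of no use for such an instance unless the two are
close.

\begin{lemma}\label{separate}
Let $x$ be a string and $g$ a pattern. Let $(x_i,g_i)$ be at most $t$
pairs of a string and a pattern, each with $x_i\ne x$ or
$|g_i\setminus g|>r$. Then some key links $x$ to $g$ and links no $x_i$
to $g_i$.
\end{lemma}

\proof Choose $r$ independent random checks passed by $x$. Choose a
string $u$ uniformly among those that satisfy $g$. Choose $r$ positions
of $X$ uniformly and independently, and take the literals that are true
in $u$ at these positions. The resulting key $\tau$ links $x$ to $g$,
since $u\in B_\tau$.

If $x_i\ne x$, then $x_i$ passes the checks with probability at most
$(3/4)^r$. Otherwise, fix $r$ literals of $g_i\setminus g$. They are on
distinct bits, and each is either on a bit that $g$ leaves free or is
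the negation of a literal of $g$. They are therefore false in $u$
independently, each with probability at least $1/2$. Except with
probability $e^{-r/8}$, at least $r/4$ of them are false. If a chosen
position is that of a false literal, no string of $B_\tau$ satisfies
$g_i$. Hence $\tau$ links $x_i$ to $g_i$ with probability at most
\[
e^{-r/8}+\Bigl(1-\frac{r}{4m}\Bigr)^r\le e^{-r/8}+e^{-(\log m)^2/4}.
\]
Both bounds are $m^{-\omega(1)}$, while $t=m^{O(1)}$. The union bound
gives the claim.~\qed

We can now prove that the second bound of Theorem~\ref{upper} also has
the right base.

\begin{theorem}\label{failures}
Assume $\conp\not\subseteq\nppoly$. For every sound planner and every
$\varepsilon>0$, the following holds for infinitely many $n$. There are
a domain with $n$ conditions, at most $n^3$ operators and diameter at
most $n^3$, and a set $T$ of at least $6^{n-n^{1/2+\varepsilon}}$
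unsolvable instances over it, such that with any library $L$ the planner
solves at most as many instances of $T$ as there are failures in $L$.
\end{theorem}

\proof We first note that a genuine success over $\Gamma(F)$ has a short
certificate. Take a plan that agrees with the replies, and cut it at the
at most $t$ operators that they reveal. Replace each stretch between the
cuts, including the first and the last, by a shortest sequence between
the same two states. Pad every stretch but the last with null operators
to its original length. The result is a plan that is no longer than the
original and has the revealed operators at the same positions, so it
agrees with the replies. By Lemma~\ref{structure}, it has polynomially
many other operators than the null one. If the runs of null operators
are given by their lengths, it can be written down and checked in
polynomial time.

Let $R(F,\tau)$ hold if there are a critical instance $D$ over
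$\Gamma(F)$, with ends $(x,g)$, and a record for $D$ such that:
\begin{itemize}
\item $\tau$ links $x$ to $g$;
\item the output of the record is ``no'';
\item every success mentioned has a certificate as above;
\item every failure mentioned that is not critical is unsolvable;
\item for every critical failure mentioned, with ends $(x',g')$, the
pattern $g'$ is guarded and $\tau$ does not link $x'$ to $g'$.
\end{itemize}
By Lemma~\ref{structure}, this relation has nondeterministic circuits of
polynomial size. Suppose it holds and $F$ isolates $\tau$. Then $\tau$
is the only key with a witness. By Lemma~\ref{structure}, all cases in
the record are genuine and $D$ is solvable. This contradicts
Lemma~\ref{record}. Hence Lemma~\ref{independent} gives, for infinitely
many $\ell$, a closed $F$ such that $R(F,\tau)$ is false for every
$\tau$. We take the domain $\Gamma(F)$.

There are at least $3^m/(m+1)^2$ balanced patterns, since their number
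is the largest of the trinomial coefficients of order $m$. At most
$(2m+1)^{4r}$ sets of literals have a symmetric difference of size at
most $4r$ with a given one. We can therefore choose greedily a set
$\mathcal G$ of at least $3^m/((m+1)^2(2m+1)^{4r})$ balanced patterns,
any two of which have a symmetric difference larger than $4r$.

Let $T$ consist of the critical instances with $Y=0$ in the initial
state and in the goal, and with ends in $\{0,1\}^m\times\mathcal G$.
They are unsolvable by Lemma~\ref{structure}. Since $\ell\le m^{1/d}$
and $1/d<\varepsilon$, for large $\ell$ we have
\[
|T|\ge6^{m-O(\sqrt m\log^2m)}=6^{n-O(\ell\sqrt m\log^2m)}
\ge6^{n-n^{1/2+\varepsilon}}.
\]

Say that a critical failure with ends $(x',g')$ {\em touches} the
instance of $T$ with ends $(x,g)$ if $x'=x$ and $|g'\setminus g|\le r$.
The pattern $g'$ is guarded, so $|g'|\ge|g|$, and touching implies
$|g\setminus g'|\le r$ as well. The symmetric difference of $g$ and $g'$
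then has size at most $2r$. By the choice of $\mathcal G$, a failure
touches at most one instance of $T$.

Suppose that the planner solves with $L$ an instance $D\in T$ that no
failure of $L$ touches. Take the record of a run that does so. Its
output is ``no'', and all its cases are genuine. Apply
Lemma~\ref{separate} to the ends of $D$ and of the critical failures
mentioned. The resulting key $\tau$ satisfies $R(F,\tau)$, a
contradiction. So every instance of $T$ that is solved is touched by a
failure of $L$, and the bound follows.~\qed

The set $T$ is the product of a set of initial states and a set of
goals. The theorem therefore also applies when only one of the two
varies among the problems to be solved, even though the library may
contain any cases over the domain.

\begin{corollary}
Assume $\conp\not\subseteq\nppoly$. Every sound planner has, for
infinitely many $n$, a domain with $n$ conditions and at most $n^3$
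operators on which it needs $6^{n-o(n)}$ cases to solve all instances.
On the same domain, it needs $2^{n-o(n)}$ cases to solve all instances
with a certain fixed goal, and $3^{n-o(n)}$ cases to solve all instances
with a certain fixed initial state.
\end{corollary}

\proof Apply Theorem~\ref{failures} with $\varepsilon=1/4$. In the set
$T$ of its proof, each goal occurs with $2^m=2^{n-o(n)}$ initial states,
and each initial state with $|\mathcal G|=3^{n-o(n)}$ goals.~\qed

It is natural to ask whether a weaker assumption would do. For
Theorem~\ref{failures} it would not: if the assumption is false, no
cases are needed at all.

\begin{theorem}\label{converse}
If $\conp\subseteq\nppoly$, there is a sound planner that solves with
the empty library every instance whose domain has diameter at most
$n^3$.
\end{theorem}

\proof The planner outputs ``yes'' if the index begins with a plan of
length at most $n^3$. For the answer ``no'', consider the following
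statement: there is no plan of length at most $n^3$, and every state
reachable from the initial state in $n^3+1$ steps is reachable in at
most $n^3$ steps. In any domain, this implies that the instance is
unsolvable. In a domain of diameter at most $n^3$, it is true of every
unsolvable instance.

The statement is in $\Pi^p_2$. The hypothesis gives
$\Sigma^p_2\subseteq\nppoly$, and therefore
$\Pi^p_2\subseteq{\rm coNP/poly}\subseteq\nppoly$. The planner has the
corresponding nondeterministic circuit as its advice. It outputs ``no''
if the index begins with a guess that makes this circuit accept the
instance, and ``unknown'' in all remaining cases.~\qed

\section{Conclusions}

We have determined the worst-case size of the libraries that sound
polynomial-time planners need, assuming $\conp\not\subseteq\nppoly$. It
is $4^{n-o(n)}$ for recognizing the solvable instances from stored
plans, and $6^{n-o(n)}$ for deciding all instances from stored successes
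and failures. On domains of diameter at most $n^3$ there is no
intermediate situation. Either some sound planner needs only an index
and no cases, or every sound planner needs, on some domains, a library
with the same exponential rate as the table of all instances.

The closest earlier result is that of Liberatore \cite{liberatore},
which is based on the theory of compilability \cite{cadoli} and excludes
libraries of polynomial size. His theorem and ours are both stated for a
polynomial hierarchy that does not collapse, although his proof needs
only the weaker assumption ${\rm PSPACE}\not\subseteq{\rm P/poly}$. He
also allows a procedure to rely on a polynomial-size structure for the
domain without verifying it. By his proof, such a procedure would give a
sound planner with advice that needs no library, so our theorems exclude
it as well.

Our theorems do not cover a procedure that combines a large library with
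unverified information about the particular domain. Indeed, by
Lemma~\ref{structure}, the one trusted statement that $F$ is closed
makes every instance of $\Gamma(F)$ easy. Libraries of concrete cases
and general knowledge about a domain are thus very different kinds of
hint: on these domains, a single general fact does the work of
$6^{n-o(n)}$ cases.

Other analyses of plan reuse restrict the way in which the new plan is
obtained. Nebel and Koehler \cite{nebel} require it to preserve as much
as possible of the old one. De Haan, Roub\'{\i}\v{c}kov\'a and Szeider
\cite{dehaan} give a parameterized classification in terms of the steps
added to a given case. We put no such restriction on adaptation, and
measure the library instead. Hesse \cite{hesse} proved that some sparse
directed graphs need almost quadratically many shortcuts to reduce their
diameter substantially. Theorem~\ref{plans} uses the same geometric
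idea, while Lemma~\ref{independent} makes the bound apply to every sound
inference from the stored plans, and not only to their concatenation.

The requirement of being correct with every oracle, and fast with a good
one, is that of the robust machines of Sch\"oning \cite{schoning} and Ko
\cite{ko87}. Our index is an oracle of this kind. Our library differs
from it in that its statements are guaranteed to be true, so that the
planner may use them without being able to prove them.

Two questions remain open. Theorem~\ref{plans} is about plan libraries,
and we do not know whether storing failures can lower its base for the
solvable instances. We also do not know whether the losses in the
exponents, which are slightly larger than $\sqrt n$, can be reduced.

\end{document}
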